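# When Pruning Leaves Finitely Many Vectors: Undecidability and Growth Rates for Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of exact methods for partially observable Markov decision processes (POMDPs), such as incremental pruning, depends on how many vectors survive pruning. We study this number for discounted POMDPs with rational data. It is undecidable whether finitely many vectors represent the optimal value function. This holds with three states, and with two if observations may also depend on the state before the transition. When no finite set suffices, the $t$-step value function needs $\Omega(t)$ vectors, and this is tight. With the number of states unrestricted, deciding whether the sets produced by value iteration stay bounded is $\Sigma_2$-complete.

## 1 INTRODUCTION

A partially observable Markov decision process (POMDP) describes an agent that controls a system whose state it cannot see. It has finite sets of states $\mathcal S$, actions $\mathcal A$ and observations $\mathcal Z$. Action $a$ in state $s$ pays $r^a(s)$, and it produces a new state $s'$ and an observation $z$ with probability $\Pr(s',z|s,a)$. In the *standard* model this probability factors as $\Pr(s'|s,a)\Pr(z|s',a)$. In the *joint* model it need not (see, e.g., Fijalkow et al. 2026). The agent tracks an information state $x$, a distribution over $\mathcal S$, and maximizes expected reward discounted by $\gamma$. Throughout, $0<\gamma<1$ and all data are rational.

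The optimal $t$-step value function is a maximum of finitely many linear functions (Smallwood & Sondik 1973). Incremental pruning (Zhang & Liu 1996; Cassandra, Littman, & Zhang 1997) computes each such set of vectors from the previous one. Cassandra, Littman and Zhang bound its cost in terms of the sizes of the pruned sets, and their experiments show two very different behaviors. Five test problems have at most 20 vectors after 70 or more stages. The other four have hundreds of vectors within 14 stages. Their analysis does not predict which behavior a problem will show.

The question of when a POMDP has a finite exact solution goes back to Sondik (1978), who gave finite transience of an optimal policy as a sufficient condition. Hansen's (1998) policy iteration recognizes an optimal finite controller when it reaches one. Madani, Hanks and Condon (2003) showed that comparing the value of a *given* information state with a threshold is undecidable. Their reduction is from probabilistic automata, for which Rote (2024) obtains undecidability with seven states, or six with rational outputs. Finiteness is a different kind of property, since it concerns all information states at once.

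In this paper we prove three results, each for every fixed rational discount.

1. **A gap.** If the optimal value function has no finite representation, the $t$-step value function needs $\Omega(t)$ vectors. The constant depends on the POMDP, and the linear rate is attained (Theorem 1).
2. **Undecidability.** No algorithm decides whether a finite representation exists. This holds for three states in the standard model and for two, the fewest possible, in the joint model. The dynamics can be fixed, leaving the rewards as the only input (Theorem 2).
3. **Prescribed growth.** Given enough states, a Turing machine can dictate the number of vectors at every stage. This determines the complexity of the boundedness question and the set of possible finite exponential growth rates (Theorem 3 and Corollary 2).

## 2 VECTOR SETS

Extend each value function to all nonnegative vectors by $V(cx)=cV(x)$ for $c\ge0$. With $M^a_z(s',s)=\Pr(s',z|s,a)$, the dynamic-programming (DP) update is

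$$(TV)(x)=\max_{a}\Big(r^a\cdot x+\gamma\sum_z V(M^a_zx)\Big).\tag{1}$$

Value iteration computes $V_0=0$ and $V_{t+1}=TV_t$. These functions converge to the unique fixed point $V^*$, which is convex and continuous. Let $K=\max\{1,\max_{a,s}|r^a(s)|/(1-\gamma)\}$. Then $\|V_t-V^*\|\le K\gamma^t$, where the norm is the supremum over information states.

Call a value function *finite* if it equals $\max_{\alpha\in S}\alpha\cdot x$ for some finite set $S$. The smallest such set is unique, and consists of the vectors that are the strict winner at some information state. We write $S_t$ for the smallest set representing $V_t$. Every exact update algorithm that prunes fully produces these same sets. The information state concentrated on $s$ is $e_s$.

**Example 1.** There are two states and two actions. *Stop* pays $(2,-1)$ and moves to state 2. *Test* pays nothing and leaves the state unchanged. It gives a first observation with probability 1 in state 1 and probability $\gamma$ in state 2, and a second observation otherwise.

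Here $V_t(e_2)=0$, and testing maps a vector $(\alpha_1,\alpha_2)$ to $(\gamma\alpha_1,\gamma^2\alpha_2)$. Hence

$$S_t=\{(2c,-c^2): c=0 \text{ or } c=\gamma^j,\ 0\le j<t\},$$

because the vector for $c$ is the strict winner at $x\propto(c,1)$. So $|S_t|=t+1$, and $V^*$ is not finite.

## 3 A GAP IN THE GROWTH RATE

This section shows that Example 1 has the slowest growth possible when $V^*$ is not finite. We turn an approximation into a controller, and then use Liouville's principle that a nonzero rational with a small denominator cannot be tiny.

### 3.1 FROM VECTORS TO CONTROLLERS

Let $k=|\mathcal S|$, and fix $H\ge1$ with $k\gamma^H\le1/2$. A *block controller* has finitely many nodes. Each node runs an $H$-step policy tree and then passes to a node determined by the $H$ observations. Building a controller from one witness point per vector is a known technique (Grześ et al. 2015). Choosing central witnesses gives the following guarantee.

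**Lemma 1** *Suppose $U$ is a maximum of $N$ real vectors and $\|U-V^*\|\le\epsilon$. Then some block controller with at most $N$ nodes has value vectors $\beta_i$ with $\|\max_i\beta_i-V^*\|\le4k\epsilon$.*

**Proof**: Prune the vectors $\alpha_i$ of $U$. The regions $R_i=\{x:\alpha_i\cdot x=U(x)\}$ are then full-dimensional polytopes that cover the information states.

Let $x_i$ be the barycenter of a simplex of largest volume in $R_i$. By maximality, each point of $R_i$ has barycentric coordinates in $[-1,1]$ with respect to that simplex. An affine function that is nonnegative on $R_i$ is therefore at most $k$ times its value at $x_i$ throughout $R_i$.

Node $i$ follows an optimal policy from $x_i$ for $H$ steps. It then passes to a node whose region contains the information state reached from $x_i$. Choices on histories of probability zero are arbitrary.

Put $\delta=\max_i(V^*(x_i)-\beta_i\cdot x_i)$. On $R_i$ we have

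$$0\le V^*(x)-\beta_i\cdot x\le \alpha_i\cdot x+\epsilon-\beta_i\cdot x\le k(\delta+2\epsilon).$$

Started at $x_i$, the controller loses nothing during its first block. Thus $\delta\le\gamma^Hk(\delta+2\epsilon)\le\delta/2+\epsilon$. This gives $\delta\le2\epsilon$, and the lemma follows. □

### 3.2 THE LOWER BOUND

**Theorem 1** *From a POMDP in either model one can compute $C>0$ with the following property. If a maximum of $N$ vectors has distance less than $2^{-CN}$ from $V^*$, then $V^*$ is a maximum of at most $N$ rational vectors. In particular, if $V^*$ is not finite, then for all $t$,*

$$|S_t|\ge\big(t\log_2(1/\gamma)-\log_2K\big)/C .$$

**Proof**: Let $\epsilon$ be the distance, take the controller of Lemma 1, and put $U'=\max_i\beta_i\le V^*$. Let $q$ be a common denominator of the rewards and the numbers $\gamma\Pr(s',z|s,a)$.

The $\beta_i$ solve a system $(I-\Gamma)\beta=b$ with at most $kN$ unknowns. The matrix $\Gamma$ is nonnegative with row sums $\gamma^H$, and $q^H\Gamma$ and $q^Hb$ are integral. By Cramer's rule, the $\beta_i$ have a common denominator $\Delta\le(2q^H)^{kN}$.

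Suppose $U'\ne V^*$. Then $TU'>U'$ somewhere, since $TU'\le U'$ would imply $V^*\le U'$. So some backed-up vector $\alpha$, with denominator $q\Delta$, exceeds some $\beta_i$ at a vertex $x$ of the region where $\beta_i$ attains $U'$.

This vertex solves $k$ independent equations chosen from $x\cdot1=1$, $x(s)=0$ and $\Delta(\beta_i-\beta_j)\cdot x=0$. Their coefficients are integers of magnitude at most $2K\Delta$, so $x$ has a common denominator at most $(2kK\Delta)^k$. Since $\alpha\cdot x\le TU'(x)\le V^*(x)$,

$$4k\epsilon\ge(\alpha-\beta_i)\cdot x\ge\frac1{q\Delta(2kK\Delta)^k}.$$

Hence $\epsilon\ge2^{-CN}$ for $C=\lceil\log_2(4kq(2kK)^k(2q^H)^{k(k+1)})\rceil$. This proves the first claim. The second follows by applying it to $V_t$. □

The case $\epsilon=0$ shows that a finite $V^*$ with $N$ vectors is the value of a block controller with at most $N$ nodes. There are finitely many such controllers, and one DP update tests each for optimality. It is therefore decidable whether $N$ vectors suffice, and finiteness is recursively enumerable.

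## 4 COMPUTING WITH DP UPDATES

Both remaining constructions run a Turing machine using only averages and maxima. We combine two known ideas. The first is the simulation of machines by piecewise-affine maps (Koiran, Cosnard, & Garzon 1994). The second is the removal of subtraction by a common offset, which Balaji et al. (2019) applied to fully observable value iteration.

Our machines are deterministic, may have several tapes, and idle forever after halting. We use recurrences

$$m_i(t+1)=\max_{p\in\mathcal P_i}\,p\cdot m(t),\qquad i=0,\dots,d,\tag{2}$$

where each $\mathcal P_i$ is a finite nonempty set of rational probability vectors.

**Lemma 2** *Fix a machine and sets $Q_2,\dots,Q_c$ of its control states. There is a $d\ge c$ such that, for every small enough rational $\theta>0$, there are sets $\mathcal P_i$ with the following properties. All their entries are at least $\mu=1/(2d+2)$. Each input gives a rational $m(0)$ with $m_0(0)=0$ such that, for all $t$:*

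1. *$0\le m_i(t)-m_0(t)\le\theta^t$ for every $i$.*
2. *For $2\le i\le c$, this difference is $\theta^t$ if the control state at time $t$ is in $Q_i$, and is 0 otherwise.*

*The construction is effective.*

**Proof**: Treat each tape as two stacks over $\{0,\dots,b-1\}$, with blank 0. Encode a stack $a_1a_2\cdots$ by $\sum_j2a_j(2b)^{-j}$. Different top symbols give codes in disjoint closed intervals, and replacing a known top symbol by a word is an affine operation.

Encode a configuration by $y\in[0,1]^d$. Here $y_1=1$, the coordinates $y_2,\dots,y_c$ indicate the sets $Q_i$, and the others encode the control state and the stacks. Configurations with the same control state and top symbols lie in a rational box $B_\sigma$. These boxes are pairwise disjoint, and for configurations in $B_\sigma$ a step is a rational affine map $F_\sigma$.

Let $D_\sigma(y)$ be the sup-norm distance to $B_\sigma$, and define

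$$G_0=E\sum_\sigma D_\sigma,\qquad G_i=\max_\sigma\Big(F_{\sigma,i}+E\sum_{\sigma'\ne\sigma}D_{\sigma'}\Big)\quad(i\ge1).$$

For a large integer $E$, we have $G_i-G_0=F_{\sigma,i}$ on $B_\sigma$. Each $G_i$ is a maximum of finitely many affine functions. Multiplying their constant terms by $y_1$ makes them linear without changing their values on configurations. Now set

$$m_i(t+1)=\frac1{d+1}\sum_jm_j(t)+\theta\,G_i\big(m_1(t)-m_0(t),\dots,m_d(t)-m_0(t)\big).$$

This is a maximum of linear forms in $m(t)$. The coefficients of each form sum to 1, and are at least $\mu$ when $\theta$ is small. Starting from $m(0)=(0,y(0))$, induction gives $m_i(t)-m_0(t)=\theta^ty_i(t)$. □

Because Equation 2 only takes averages and maxima, every entry at a time $t'\ge t$ lies in $[m_0(t),m_0(t)+\theta^t]$.

## 5 DECIDING FINITENESS

The plan is to write an entire computation into a value function along one edge of the simplex. Later steps sit closer to one endpoint, where infinitely many pieces accumulate. Two probes read the computation, and their values differ exactly when it halts. That difference is fed back as the height of a horizontal line, the *floor*. A floor of any positive height hides all but finitely many pieces.

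### 5.1 AN EQUATION ON THE HALF-LINE

Apply Lemma 2 to a universal machine, with $Q_2$ its halting states. Put

$$L=d+6,\qquad\kappa=\mu/4,\qquad\rho=\lceil4/\gamma\rceil,\qquad\lambda=\rho^{-2L-1},$$

and take $\theta\le\kappa^L$. Replace $m$ by $7+\theta^5m$, which still satisfies Equation 2. All entries now lie in $[7,8]$, and $m_0(0)=7$. They converge to a common limit $m_\infty$, with $|m_i(t)-m_\infty|\le\theta^{t+5}$.

We add two sequences, with indices $d+2$ and $d+4$, that look into the future. Let $p^{d+4}$ be uniform on $\{0,\dots,d\}$. Obtain $p^{d+2}$ from it by moving mass $\mu$ from coordinate 0 to coordinate 2. For these two indices and $t\ge1$, set

$$m_i(t)=(1-\lambda)\sum_{l\ge0}\lambda^l\,p^i\cdot m(t-1+l).$$

Then $|m_i(t)-m_\infty|\le\theta^{t+4}$, and

$$m_i(t)=(1-\lambda)\,p^i\cdot m(t-1)+\lambda m_i(t+1).\tag{3}$$

By Lemma 2, $m_{d+2}(1)\ge m_{d+4}(1)$, with strict inequality exactly when the machine halts.

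We will store $m_i(t)$ at the integer $Lt+i$. Equations 2 and 3 suggest the following distributions $\omega$ on integer steps.

- **Type $i\le d$**, one for each $p\in\mathcal P_i$: mass $p_l$ on the step $l-i-L$, for $l=0,\dots,d$.
- **Type $i\in\{d+2,d+4\}$**: mass $(1-\lambda)p^i_l$ on the step $l-i-L$, and mass $\lambda$ on the step $L$.

Each distribution has $d+1$ consecutive negative steps, all greater than $-2L$ and each of mass at least $\mu/2$. Both $\sum_s\omega_s\rho^s$ and $\sum_s\omega_s\rho^{2s}$ are at most $2/\rho\le\gamma/2$.

The *walk* associated with $\omega$ has weights $w_s=(1-\tau)\omega_s\rho^s$ for $s\neq0$ and $w_0=\tau$. We choose $\tau\in[0,\gamma/2]$ to make the total weight $\gamma/2$. Thus

$$\sum_sw_s=\gamma/2,\qquad\sum_sw_s\rho^s\le\gamma,\qquad\sum_sw_s\rho^{-s}=1.\tag{4}$$

The input enters only through the lines

$$\ell_i(n)=m_i(0)\,\rho^{-i}(2-\rho^{-i}n),\qquad i=0,\dots,d.$$

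Let $\ell_*$ be any further line with negative slope and $n\ell_*(n)\le1$ for all $n>0$. For a real number $f$, consider

$$v(n)=\max\Big\{f,\ \ell_*(n),\ \max_i\ell_i(n),\ \max_w\sum_sw_s\,v(\rho^sn)\Big\},\qquad n>0.\tag{5}$$

We call the options other than walks *terminal*. The right side is a monotone contraction on bounded functions, with factor at most $1/2$. So there is a unique bounded solution $v_f$. Put $n_+=\rho^{L+d+2}$ and $n_-=\rho^{L+d+4}$.

**Lemma 3**

1. *If $f\le0$, then $v_f=v_0$. If $f>0$, then $v_0\le v_f\le v_0+f$.*
2. *$v_0(1)=7$ and $n_+v_0(n_+)\ge n_-v_0(n_-)$. The inequality is strict exactly when the machine halts.*
3. *$v_f$ is a maximum of finitely many affine functions if and only if $f>0$.*

**Proof**: *Part 1.* The contraction preserves nonnegativity, so every walk has nonnegative value at the solution. A floor $f\le0$ is therefore redundant. For $f>0$, the contraction preserves the inequalities $v_0\le v\le v_0+f$.

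*Part 2.* We have $\ell_i(n)\le\min\{16,8/n\}$. By Equation 4, the contraction with $f=0$ preserves both bounds in

$$v_0(n)\le8/n,\qquad v_0(n)\le16+1/n.\tag{6}$$

Put $u_j=\rho^jv_0(\rho^j)$ for integers $j$. Then $u_j\le5$ for $j<0$. In these units, a walk at $j$ has value $\tau u_j+(1-\tau)\sum_s\omega_su_{j+s}$. The line $\ell_i$ has value $m_i(0)$ at $j=i$, and every other terminal value is at most 4.

Call $j=Lt+i$, with $0\le i<L$, *live* if $m_i(t)$ has been defined. Call all other integers *dead*, including the negative ones. Define

$$\bar u_j=\begin{cases}m_i(t)&\text{if } j=Lt+i\text{ is live},\\ m_\infty-\kappa^{\max(j+1,\,0)}&\text{if } j\text{ is dead}.\end{cases}$$

Always $\bar u_j\ge6$, so no terminal value exceeds $\bar u_j$. For live $j$ we have $|\bar u_j-m_\infty|\le\theta^{t+4}\le\kappa^{j+3L}$.

A walk of type $i$ is *proper* at $j$ if $j=Lt+i$ with $t\ge1$. A proper walk reads only live positions. By Equations 2 and 3, it satisfies $\sum_s\omega_s\bar u_{j+s}\le\bar u_j$, with equality for the best proper walk.

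Now take a walk that is not proper at $j\ge0$. Its negative steps reach $d+1$ consecutive integers below $j$. These are either all negative or do not start at a multiple of $L$. Since the residues $d+1$, $d+3$ and $d+5$ are dead, at least one of these integers is dead. Hence

$$\sum_s\omega_s\bar u_{j+s}\le m_\infty-\frac\mu2\kappa^j+\kappa^{j+L}\le m_\infty-\kappa^{j+1}\le\bar u_j .$$

Thus no option evaluated on $\bar u$ exceeds $\bar u_j$ at any $j\ge0$, and $u_j\le\bar u_j$ for $j<0$. By Equation 5, the finite quantity $\sup_{j\ge0}\rho^{-j}\max(u_j-\bar u_j,0)$ is at most half of itself. So $u\le\bar u$.

At each live position, $\bar u_j$ is attained by a line $\ell_i$ or by a proper walk. The same contraction argument, restricted to live positions, gives $u\ge\bar u$ there. So $u_j=\bar u_j$ for all live $j$. Taking $j=0$, $j=L+d+2$ and $j=L+d+4$ proves Part 2.

*Part 3.* The function $v_0$ tends to 0 at infinity and is positive at arbitrarily large points. It cannot be a finite maximum of affine functions.

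Let $f>0$. By Part 1 and Equation 6, each walk has value at most $f/2+8/n$, which is below $f$ for large $n$. Let $b$ be the largest terminal value at $n=0$. Then $v_f\le b$, so each walk has value at most $b/2$, which is below the best terminal value for small $n$. A terminal option is therefore best outside some interval $[n_0,n_1]$ with $n_0>0$.

Choose $J$ with $\rho^J\ge n_1/n_0$. A *plan* assigns an option to each integer $j$ with $|j|\le J+2L$, using terminal options when $|j|>J$. It defines a linear system in unknowns $X_j$. At a terminal position, $X_j$ is the option's value at $\rho^jn$. At any other position, $X_j=\sum_sw_sX_{j+s}$.

The solution is unique and affine in $n$. The numbers $v_f(\rho^jn)$ satisfy the same system with $\ge$ in place of $=$, so $X_0(n)\le v_f(n)$. For $n\in[n_0,n_1]$, a plan that chooses a best option everywhere gives equality. For other $n$, a best terminal option at $j=0$ does. There are finitely many plans, which proves Part 3. □

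### 5.2 BUILDING THE POMDP

It remains to make the POMDP set its own floor. The two probes measure

$$\Phi_\pm(v)=n_\pm v(n_\pm)+n_\mp\big(v(1)-7\big).$$

The second term ensures that $\Phi_+-\Phi_-$ does not change when a constant is added to $v$.

**Theorem 2** *For each rational $\gamma\in(0,1)$, there are fixed transition and observation probabilities on three states, in the standard model, for which the following problem is $\Sigma_1$-complete: given rational rewards, decide whether $V^*$ is finite. The same holds with two states in the joint model.*

**Proof**: Membership in $\Sigma_1$ was shown in Section 3. For hardness, put

$$R=\frac{18}{1-\gamma},\qquad\Lambda=(R+1)^2,\qquad\xi=\frac{\gamma}{2-\gamma},\qquad\zeta=\frac{\gamma(1-\gamma)}{8Rn_-^2}.$$

The states are 1, 2 and 3, and the actions are as follows.

- **Walk $w$** pays 0 and leaves the state unchanged. Observation $z_s$ has probability $w_s/\gamma$ in state 1 and $w_s\rho^s/\gamma$ in state 2. In all other cases the observation names the state.
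- **Stop $i$** pays $\ell_i(0)$ in state 1, the slope of $\ell_i$ in state 2, and 0 in state 3. State 1 stays put with probability $\xi/\gamma$ and otherwise moves to state 2. The other states stay put. The observation names the new state.
- **Floor** pays 0. It acts like a stop, except that state 1 moves to state 3 instead of staying put.
- **Probe $\pm$** draws the next state and observation independently of the current state. A first observation occurs together with states 1 and 2 with probabilities $(\zeta/\gamma)\,n_\pm(1,n_\pm)$. A second occurs with probabilities $(\zeta/\gamma)\,n_\mp(1,1)$. Otherwise the next state is 2 and is named. Probe $-$ pays $R-7\zeta n_+$ in state 1, and probe $+$ pays $R-7\zeta n_-$ in state 3. Both pay $-\Lambda$ elsewhere.

By Equation 4 and the choice of $\zeta$, these are valid probabilities in the standard model. Only the stop rewards depend on the input.

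*Values at the vertices.* Put $v(n)=V^*(1,n,0)$. No reward exceeds $R$, and walking forever earns 0. So $0\le V^*\le R/(1-\gamma)$ on the simplex.

From $e_2$, any action other than a probe stays at $e_2$ and pays at most 0. A probe has value at most $-\Lambda+R/(1-\gamma)<0$ there. Hence $V^*(e_2)=0$, and convexity gives $0\le v\le V^*(e_1)$.

The discounted continuation value of a probe is therefore

$$c_\pm=\zeta\big(n_\pm v(n_\pm)+n_\mp v(1)\big)\in[0,1].$$

Probe $-$ at $e_1$ and probe $+$ at $e_3$ thus have values in $[R-1,R+1]$. Each probe has negative value at the other vertices.

All other actions lead from vertices to vertices and pay at most 16. It follows that $\max_sV^*(e_s)\le R+1$. These actions then have value at most $16+\gamma(R+1)<R-1$ at a vertex. Consequently,

$$V^*(e_1)=R+\zeta\Phi_-(v),\qquad V^*(e_3)=R+\zeta\Phi_+(v).$$

*Values on the edge.* At $(1,n,0)$, probe $+$ has negative value and can be ignored. Table 1 lists the other actions.

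Table 1: Action values at $(1,n,0)$.

| Action | Value |
|---|---|
| Walk $w$ | $\sum_sw_sv(\rho^sn)+(\gamma/2)V^*(e_1)$ |
| Stop $i$ | $\ell_i(n)+\xi V^*(e_1)$ |
| Floor | $\xi V^*(e_3)$ |
| Probe $-$ | $V^*(e_1)-(\Lambda-c_-)n$ |

Since $(1-\gamma/2)\xi=\gamma/2$, the bounded function $v-\xi V^*(e_1)$ solves Equation 5 with

$$\ell_*(n)=(1-\xi)V^*(e_1)-(\Lambda-c_-)n,\qquad f=\xi\big(V^*(e_3)-V^*(e_1)\big).$$

This $\ell_*$ is allowed, because $n\ell_*(n)\le(R+1)^2/(4\Lambda-4)\le1$. So $v$ and $v_f$ differ by a constant, and

$$f=\xi\zeta\big(\Phi_+(v_f)-\Phi_-(v_f)\big).\tag{7}$$

*The two cases.* Suppose $f\le0$. Then $v_f=v_0$, so $V^*$ is not finite by Lemma 3. Equation 7 and Part 2 of that lemma show that the machine does not halt.

Suppose $f>0$. Then $V^*$ is finite on the edge between $e_1$ and $e_2$. Each action and observation maps the whole simplex into that edge or to $e_3$, so Equation 1 shows that $V^*$ is finite everywhere. Also, Equation 7 and $v_0\le v_f\le v_0+f$ give

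$$f\le\xi\zeta\big(\Phi_+(v_0)-\Phi_-(v_0)\big)+\xi\zeta(n_++n_-)f .$$

Since $\xi\zeta(n_++n_-)<1$, we get $\Phi_+(v_0)>\Phi_-(v_0)$, and the machine halts. Thus $V^*$ is finite exactly when the machine halts.

*Two states.* Delete state 3 and probe $+$, and redefine the floor action. In state 2 it pays 0, stays put, and names the state. In state 1 it pays $\xi(R-7\zeta n_-)$. With probability $\xi$ it then draws the next state and observation as probe $+$ did. Otherwise it moves to state 2 and names it.

This action is valid in the joint model. Its value at $(1,n)$ is $\xi(R+\zeta\Phi_+(v))$, as before. At $e_1$ this is at most $\gamma(R+1)<R-1$, so the formula for $V^*(e_1)$ still holds. The rest of the proof is unchanged. □

**Corollary 1** *In either family of Theorem 2, no computable function of the input bounds the number of vectors in $V^*$ on the instances where $V^*$ is finite.*

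**Proof**: By Section 3, it is decidable whether $N$ vectors suffice. A computable bound would therefore decide finiteness. □

## 6 PRESCRIBING THE GROWTH

We now turn from the limit $V^*$ to the sets computed on the way. Run a machine on blank tapes, with some of its control states marked. Let $g(t)$ count the times among $1,\dots,t-1$ at which it is in a marked state. We call such a function $g$ *clocked*.

**Theorem 3** *For each rational $\gamma\in(0,1)$ and each machine defining a clocked function $g$, one can construct standard POMDPs such that, for all $t\ge1$:*

1. *$|S_t|=2^{g(t)}+1$, and $V^*$ is a single vector.*
2. *$|S_t|=(t+1)(2^{g(t)}+1)$, and $V^*$ is not finite.*

*Their numbers of states, actions and observations depend on the machine.*

**Proof**: We may assume that the initial control state is never re-entered. Apply Lemma 2 with $Q_2$ containing only that state, $Q_3$ the other unmarked states, and $Q_4$ the other marked states. Put $\eta=\theta/7$.

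The POMDP has *visible* states $0,\dots,d$, which the observation always names, and two *hidden* states $A$ and $B$. An action selects one $p\in\mathcal P_i$ for each visible state $i$, to serve as its transition distribution. It also selects one of the following operations for the hidden states.

- **Start$_A$**: $A$ moves to state 0 with probability $\eta$. All other hidden mass moves to state 2. **Start$_B$** is symmetric.
- **Keep**: Each hidden state stays put with probability $\eta$, giving observation $z_1$. All other hidden mass moves to state 3.
- **Double**: The transitions $A\to A$, $A\to B$ and $B\to B$ have probabilities $3\eta/4$, $\eta/4$ and $\eta/4$. All other hidden mass moves to state 4. In a hidden state the observation is $z_1$ or $z_2$, where $z_1$ has probability $1/3$ in $A$ and $1/2$ in $B$.

Let $\phi$ equal $m(0)$ on the visible states and 0 on the hidden ones. We use the shaping rewards of Ng, Harada and Russell (1999),

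$$r^a(s)=\gamma\sum_{s'}\Pr(s'|s,a)\phi(s')-\phi(s).$$

They telescope, giving $V_t(x)=\gamma^tU_t(x)-\phi\cdot x$. Here $U_t(x)$ is the largest expected value of $\phi$ after $t$ steps. In particular, $V^*(x)=-\phi\cdot x$.

The components of an action can be optimized separately. By induction,

$$U_t(x)=\sum_ix(i)m_i(t)+h_t\big(x(A),x(B)\big)$$

for a finite function $h_t$. So $|S_t|$ is the number of pieces of $h_t$.

We claim that $|h_t-m_0(t)|\le2\theta^{t-1}$ on distributions over $\{A,B\}$. This holds at $t=0$. Given the claim at time $t$, an operation whose main destination is $i\in\{2,3,4\}$ has value within

$$\eta(2\theta^{t-1}+\theta^t)<\theta^t/2$$

of $m_i(t)$. By Lemma 2, the destination that matches the machine's control state beats the other two by $\theta^t$. It therefore wins at every hidden distribution. Now $h_{t+1}$ is within $\theta^t/2$ of $m_0(t)+\theta^t$, and $m_0(t+1)\in[m_0(t),m_0(t)+\theta^t]$. This proves the claim at time $t+1$.

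Consider the breakpoints of $n\mapsto h_t(1,n)$. At the first update, the two Start operations create a single breakpoint at $n=1$. Keep preserves the breakpoints. Up to a positive factor and an affine term, Double produces

$$h_t(2,n+1)+h_t(4,n+1).$$

Breakpoints of convex functions cannot cancel in a sum, so each breakpoint $c$ is replaced by $2c-1$ and $4c-1$. For positive odd $c$, these are positive and congruent to 1 and 3 modulo 4, respectively. All the new breakpoints are thus odd and distinct. Their number doubles, which proves Part 1.

For Part 2, define the *product* of two POMDPs to have the disjoint union of their states, disjoint observation sets, and pairs of actions. By Equation 1, its value at $(x,x')$ is the sum of the two values. Its pruned set is therefore the Cartesian product of the two pruned sets. Take the product with Example 1. □

For instance, a machine can repeatedly sweep a block of tape whose length doubles in each round. If it enters a marked state $a$ times every $b$ rounds, then $g(t)=(a/b)\log_2t+O(1)$. So $|S_t|=\Theta(t^\beta)$ occurs with $V^*$ not finite for every rational $\beta\ge1$, while Theorem 1 excludes all $\beta<1$. A block that grows by one cell per round gives the intermediate rate $2^{\Theta(\sqrt t)}$.

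The second part of the next corollary is in the spirit of Hochman and Meyerovitch's (2010) characterization of the entropies of multidimensional shifts.

**Corollary 2** *Fix a rational $\gamma\in(0,1)$.*

1. *Deciding whether $\sup_t|S_t|<\infty$ is $\Sigma_2$-complete, even for POMDPs in which $V^*$ is a single vector.*
2. *A real number equals $\limsup_t t^{-1}\log_2|S_t|$ for some POMDP if and only if it is nonnegative and is the limit superior of a computable sequence of rationals.*

**Proof**: The sequence $|S_t|$ is computable. This gives membership in Part 1 and necessity in Part 2.

Deciding whether a recursively enumerable set is finite is $\Sigma_2$-complete (Soare 1987). Let a machine enumerate the set and enter a marked state once for each new element. Theorem 3 then gives hardness in Part 1.

For sufficiency in Part 2, let $h$ be the number and choose an integer $c>h$. Scaling and clipping give computable rationals $q_j\in[0,1]$ with $\limsup q_j=h/c$.

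The machine works in phases, with phase $j$ starting at time $T_j$. In that phase it sweeps back and forth over a binary word of length $L_j$ that has a fraction $q_j$ of ones, and it is marked when it reads a one. On other tapes it prepares the next word. It also waits long enough that the phase lasts at least $j(T_j+L_j+L_{j+1})$ steps.

During phase $j$, the ratio $g(t)/t$ is within $O(1/j)$ of a convex combination of $q_{j-1}$ and $q_j$. At the end of the phase it is within $O(1/j)$ of $q_j$. Hence $\limsup g(t)/t=h/c$. The product of $c$ copies of the first POMDP in Theorem 3 has exponent $h$. □

## 7 DISCUSSION & CONCLUSIONS

The analysis of incremental pruning expresses cost through the sizes of pruned sets. We have shown that the long-run behavior of those sizes cannot, in general, be computed from the model. A finite exact solution can always be found when one exists. However, even with three states its absence cannot always be detected, and its size has no computable bound. Theorem 1 supplies a one-sided test: a small enough set at a late enough stage proves that a finite exact solution exists.

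Several questions remain. We have not settled two states in the standard model, because the floor action in our two-state construction needs an observation that depends on the previous state. The numbers of actions and observations in Theorem 2 are fixed but large, and we have not tried to minimize them.

Finally, our constructions rely on exact ties between values. They make no claim about typical problems, and they do not prevent approximation to any fixed precision.
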